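# THE COST OF REQUIRING AN ESTIMATOR TO HAVE INCREASING FAILURE RATE

Claude

*Autonomous unpublished manuscript*

We ask how much accuracy is lost when an estimator of a distribution function $F$ with increasing failure rate (IFR) is required to be IFR itself. Risk is the expectation of a seminorm of $n^{1/2}(\hat F_n-F)\circ F^{-1}$, dominated by a multiple of the supremum norm, and is maximized over all continuous IFR life distributions. For each such seminorm there are IFR estimators whose maximum risk is asymptotically at most $\sqrt2$ times the risk of the empirical distribution function. No smaller constant serves for all seminorms. In this sense the requirement can cost half of the sample, and never costs more. For Hilbertian seminorms it costs nothing. The estimators depend on the seminorm, and this is unavoidable: no single sequence of IFR estimators stays within a fixed factor of the empirical distribution function for all of them. The upper bound comes from an inequality for a normal mean in an arbitrary compact convex set, under an arbitrary nonnegative convex loss.

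*AMS subject classifications.* Primary 62G05, 62C20; secondary 62N05, 62G20.

*Key words and phrases.* Asymptotically minimax estimator, increasing failure rate, range-preserving estimator, entropic transport.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent lifetimes whose distribution function $F$ is known to have increasing failure rate. If the estimate of $F$ may have any shape, the first-order minimax problem is settled. Dvoretzky, Kiefer and Wolfowitz (1956) established the asymptotic minimax property of the empirical distribution function $F_n$. Kiefer and Wolfowitz (1976) showed that it survives the restriction of $F$ to concave distributions, and Millar (1979) that it survives the restriction to IFR distributions. In Millar's theorem the one estimator $F_n$ is optimal for a wide range of symmetric bowl-shaped losses.

Since $F_n$ is not IFR, Wang (1986) looked for an IFR estimator which inherits this optimality. She replaced the empirical hazard function by its greatest convex minorant. When the true hazard function is uniformly convex, her estimator differs from $F_n$ by $o_P(n^{-1/2})$ on intervals bounded away from the right end of the support. This makes it asymptotically minimax, for losses of Kolmogorov type on such an interval, in a subclass with uniform curvature bounds. Sharper and more general equivalence theorems are given by Durot and Lopuhaä (2014).

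No equivalence theorem can cover the whole IFR class, because at an exponential law the empirical hazard function is not within $o_P(n^{-1/2})$ of any convex function. Marshall's (1970) lemma needs no curvature, but it concerns one norm, and in this problem it applies to the hazard function and not to $F$. What remains for the whole class is the triangle inequality. In a norm which does not depend on $F$, the IFR distribution nearest to $F_n$ has at most twice the error of $F_n$.

We therefore ask whether an IFR estimator can always do as well as $F_n$, if it may be designed with the loss in view, and if not, how large the loss of accuracy can be. We consider the distribution-free seminorm losses of Section 2, which include the Kolmogorov, Kuiper and Cramér–von Mises distances. Over these losses, the supremum of the asymptotic ratio of the best IFR maximum risk to the risk of $F_n$ is exactly $\sqrt2$. In particular, there are norms, equivalent to the supremum norm, for which no IFR estimator is asymptotically minimax. For Hilbertian seminorms the ratio is at most 1. If a single sequence of IFR estimators has to serve for all the seminorms, the supremum is infinite.

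The upper bound is first proved for a normal mean restricted to a compact convex set. Many restrictions are known to leave the minimax value unchanged [Marchand and Strawderman (2012)], but this does not provide a good estimator with values in the restricted set. Projection provides one under quadratic loss. For other convex losses we subtract from the observation a monotone function of it which transports its marginal law, approximately, to the law of the noise. Transport denoisers which aim at the law of the signal instead are studied by García Trillos and Sen (2023).

Several ingredients are borrowed. We construct the transport by finding a class of functions invariant under the entropic fixed point equations, a method due to Fathi, Gozlan and Prod'homme (2020) and extended by Gozlan and Sylvestre (2025). The bound on its displacement is of the same kind as those of Khudiakova, Maas and Pedrotti (2024). The lower bound uses the signal size at which exact recovery of a sparse normal mean breaks down [Butucea, Ndaoud, Stepanova and Tsybakov (2018)]. Section 6 is a quantitative use of the conflict between unbiasedness and preservation of range [Hoeffding (1983)]. A sharp gap between proper and improper estimators in another problem, selection among finitely many densities, was found by Bousquet, Kane and Moran (2019).

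Section 2 defines the losses. Theorem 1 of Section 3 is the inequality for a normal mean, and Theorem 2 of Section 4 carries it over to IFR distributions on the whole line. Section 5 shows that the constant is sharp, and Section 6 that the estimator must depend on the loss. The conclusions are collected in Section 7. Three propositions are proved in Appendixes 1 to 3.

**2. The risk and some notation.** We write $\|\cdot\|$ for the supremum norm of a function, $|\cdot|$ for the Euclidean norm, and $B$ for a Brownian bridge on $[0,1]$.

DEFINITION 1. A distribution function $G$ on $[0,\infty)$ is *IFR* if its hazard function $H_G=-\log(1-G)$ is convex as a function from $\mathbb R$ to $[0,\infty]$. The class of continuous IFR distribution functions is denoted by $\mathscr F$. An *IFR estimator* is an estimator whose values are IFR distribution functions, not necessarily continuous.

DEFINITION 2. An *error seminorm* is a functional on bounded Borel functions on $(0,1)$ of the form
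$$N(x)=\sup_{j\ge1}\Big|\int x\,d\mu_j\Big|,$$
where the $\mu_j$ are signed measures of uniformly bounded total variation, and $EN(B)>0$. It is *Hilbertian* if it satisfies the parallelogram law.

The risk of an estimator $\hat F_n$ at $F\in\mathscr F$ is
$$R_n(\hat F_n,F;N)=E_F\,N\big(n^{1/2}(\hat F_n-F)\circ F^{-1}\big).$$
Point masses at the rationals give the Kolmogorov distance $n^{1/2}\|\hat F_n-F\|$, and their differences give the Kuiper distance. The $L^p$ norms, $1\le p<\infty$, give the $L^p(dF)$ distances. The case $p=2$ is the Cramér–von Mises distance, which is Hilbertian.

Let $\alpha_n$ be the uniform empirical process. We shall use the inequality of Massart (1990),
$$\Pr\{\|\alpha_n\|\ge t\}\le2e^{-2t^2},\qquad\text{which implies}\quad E\|\alpha_n\|^2\le1. \tag{2.1}$$
The risk of $F_n$ is $EN(\alpha_n)$ for every $F\in\mathscr F$. By Donsker's theorem and (2.1) it tends to $EN(B)$. Our object of study is
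$$r_n(N)=\frac1{EN(B)}\ \inf_{\hat F_n\ \mathrm{IFR}}\ \sup_{F\in\mathscr F}R_n(\hat F_n,F;N).$$
All comparisons are thus made directly with $F_n$. We neither use nor assert that $F_n$ is asymptotically minimax for every $N$ of Definition 2.

Throughout, $\xi$ and $\xi'$ are independent standard normal vectors, with law $\gamma$.

**3. Range-preserving estimation of a normal mean.** We observe $Y=\theta+\xi$ in $\mathbb R^k$, where $\theta$ lies in a nonempty compact convex set $K$. We seek an estimator $c(Y)$ with values in $K$ for which
$$R(c,\theta)=EL\big(c(\theta+\xi)-\theta\big)$$
is small, where $L:\mathbb R^k\to[0,\infty)$ is convex. There are three steps.

STEP 1. For a given prior we construct the quantity to be subtracted from $Y$.

PROPOSITION 1. *Let $\theta$ have a finitely supported distribution on $K$, independent of $\xi$, and let $0<\rho<1$. There is a smooth map $T:\mathbb R^k\to\mathbb R^k$ such that*

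(1) $y-T(y)\in K$ *for every* $y$;

(2) *the Jacobian $T'$ is bounded, symmetric and nonnegative definite*;

(3) $E\Psi(T(Y))\le E\Psi(\xi/\rho)$ *for every convex* $\Psi\ge0$.

PROOF. See Appendix 1.

STEP 2. The error of $Y-T(Y)$ is $\xi-T(Y)$. Property (2) allows us to treat these two terms as if they were independent.

LEMMA 1. *If $T$ has property* (2), *then for every fixed $\theta$,*
$$EL\big(\xi-T(\theta+\xi)\big)\le EL\big(\xi'-T(\theta+\xi)\big).$$

PROOF. We use the interpolation familiar from Slepian's inequality. Suppose first that $L$ is smooth, with bounded first and second derivatives. For $0\le t\le\pi/2$ put $V_t=\xi\cos t+\xi'\sin t-T(\theta+\xi)$. Gaussian integration by parts gives
$$\begin{aligned}\frac d{dt}EL(V_t)&=E\,\nabla L(V_t)\cdot(\xi'\cos t-\xi\sin t)\\&=\cos t\sin t\,E\operatorname{tr}L''(V_t)-\sin t\,E\operatorname{tr}\big[L''(V_t)\{I\cos t-T'(\theta+\xi)\}\big]\\&=\sin t\,E\operatorname{tr}\big[L''(V_t)T'(\theta+\xi)\big]\ge0.\end{aligned}$$
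This proves the lemma for such $L$. A Lipschitz convex function is the uniform limit of its mollifications, and any convex $L\ge0$ is an increasing limit of nonnegative Lipschitz convex functions. The general case follows. □

STEP 3. Let $c(y)=y-T(y)$, which lies in $K$ by (1). Apply Lemma 1 conditionally on $\theta$, and then (3) conditionally on $\xi'$. The Bayes risk of $c$ satisfies
$$ER(c,\theta)\le EL\big(\xi'-T(Y)\big)\le EL(\xi'-\xi/\rho)=EL\big((1+\rho^{-2})^{1/2}\xi\big). \tag{3.1}$$

THEOREM 1. *For every nonempty compact convex $K\subset\mathbb R^k$ and every convex $L:\mathbb R^k\to[0,\infty)$ there is a Borel map $c:\mathbb R^k\to K$ such that*
$$EL\big(c(\theta+\xi)-\theta\big)\le EL(\sqrt2\,\xi)\qquad\text{for all }\theta\in K.$$

PROOF. On the compact set $K-K$ the function $L$ agrees with a nonnegative Lipschitz convex minorant, so we may assume that $L$ is Lipschitz. Put $b=EL(\sqrt2\xi)$. The class $\mathscr C$ of Borel maps into $K$ is bounded, closed and convex in $L^2(\gamma;\mathbb R^k)$, hence weakly compact. Each $R(\cdot,\theta)$ is convex and norm continuous on $\mathscr C$. The sets
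$$\mathscr C_{\theta,\varepsilon}=\{c\in\mathscr C:R(c,\theta)\le b+\varepsilon\},\qquad\theta\in K,\ \varepsilon>0,$$
are therefore weakly closed, and it suffices to show that they have the finite intersection property.

Suppose that $\bigcap_{\theta\in\Theta}\mathscr C_{\theta,\varepsilon}$ is empty for some finite $\Theta$ and some $\varepsilon>0$. The vectors in $\mathbb R^\Theta$ which dominate $(R(c,\theta))_{\theta\in\Theta}$ for some $c\in\mathscr C$ form a convex set. It is disjoint from $(-\infty,b+\varepsilon)^\Theta$. A separating hyperplane yields a prior on $\Theta$ under which every $c\in\mathscr C$ has Bayes risk at least $b+\varepsilon$. This contradicts (3.1) for $\rho$ near 1. □

REMARK. By a linear change of variables, $\xi$ may be replaced by any centered nondegenerate normal vector. Lemma 3 below shows that $\sqrt2$ cannot be replaced by a smaller constant independent of $k$, even if $K$ is a cube and $L$ a norm.

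**4. Extension to distributions with increasing failure rate.** Our data will be only approximately normal, so we need a stable form of Theorem 1.

LEMMA 2. *Let $Z$ be a centered nondegenerate normal vector, $L$ a seminorm, $\eta>0$ and $b<\infty$. Put $\kappa=1$ if $L$ satisfies the parallelogram law, and $\kappa=\sqrt2$ otherwise. There is a constant $\Lambda$ such that each nonempty compact convex $K$ of diameter at most $b$ admits a $\Lambda$-Lipschitz map $c$ into $K$ with*
$$EL\big(c(\theta+Z)-\theta\big)\le\kappa EL(Z)+\eta\qquad\text{for all }\theta\in K.$$

PROOF. Let $c_0$ be given by Theorem 1 for the noise $(1+\delta^2)^{1/2}Z$, and put $c(y)=Ec_0(y+\delta Z)$. This map takes values in $K$, and by Jensen's inequality its risk is at most $(2+2\delta^2)^{1/2}EL(Z)$. Also $|c(y)-c(y')|$ is at most $b$ times the total variation distance between $y+\delta Z$ and $y'+\delta Z$. So $c$ is Lipschitz with a constant not depending on $K$.

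If $L$ satisfies the parallelogram law, take instead the projection on $K$ in the Hilbert norm $(L^2+\delta^2|\cdot|^2)^{1/2}$. It is a contraction in that norm and fixes $\theta$, so its risk is at most $EL(Z)+\delta E|Z|$. In either case choose $\delta$ small. □

We now construct the estimator. A small part of the sample confines $F$ to a set which is nearly finite dimensional and nearly convex, and Lemma 2 is applied to the rest. Rescale $N$ so that $N\le\|\cdot\|$. Fix $0<\varepsilon<1$, $M\ge1$, $\eta>0$, an integer $k\ge2$, and an enumerated countable set $\mathscr D$ dense in $(\mathscr F,\|\cdot\|)$.

Let $m=\lceil\varepsilon n\rceil$. Let $F_m$ and $\tilde F$ be the empirical distribution functions of the first $m$ and of the last $n-m$ observations. For $1\le j<k$ let $x_j$ be the $\lceil jm/k\rceil$th smallest of the first $m$ observations, and put $x_0=-\infty$, $x_k=\infty$. For a function $\Delta$ write $[\Delta]=(\Delta(x_1),\dots,\Delta(x_{k-1}))$, and let $w(\Delta)$ be the largest of its oscillations on the intervals $[x_{j-1},x_j]$. Define
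$$\mathscr K=\{G\in\mathscr D:\ m^{1/2}\|G-F_m\|<M,\ \ m^{1/2}w(G-F_m)<\eta\}.$$
If $\mathscr K$ is empty, let $\hat F_n$ be the first member of $\mathscr D$ which minimizes $\|G-F_m\|$ to within less than $m^{-1/2}$.

Otherwise, let $\Theta$ consist of the points $\vartheta$ of the lattice $n^{-1}\mathbb Z^{k-1}$ which are at distance less than $1/n$, in the maximum norm, from $n^{1/2}[G]$ for some $G\in\mathscr K$. Let $G_\vartheta$ be the first such $G$. The set $\Theta$ is finite, and its convex hull $K$ has diameter at most $2M\varepsilon^{-1/2}+2$ in the maximum norm.

For $v\in\mathbb R^{k-1}$ let $\Pi v$ be the polygonal function which equals $v_j$ at $j/k$ and vanishes at 0 and 1. Apply Lemma 2 to $K$, with
$$L(v)=N(\Pi v),\qquad Z\sim(1-\varepsilon)^{-1/2}\big(B(j/k)\big)_{1\le j<k}.$$
Put $Y=n^{1/2}[\tilde F]$, and write $c(Y)=\sum_{\vartheta\in\Theta}\lambda_\vartheta\vartheta$ using barycentric coordinates in a triangulation of $K$. The estimator is defined by
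$$H_{\hat F_n}=\sum_{\lambda_\vartheta>0}\lambda_\vartheta H_{G_\vartheta}. \tag{4.1}$$
It belongs to $\mathscr F$. It is measurable, because there are only countably many possible sets $\Theta$, and for each we may fix $c$ and the triangulation in advance.

PROPOSITION 2. *Let $\kappa=1$ if $N$ is Hilbertian and $\kappa=\sqrt2$ otherwise. Let $\omega_B$ be the modulus of continuity of $B$, and $\beta=2e^{-2M^2}+\Pr\{\omega_B(3/k)\ge\eta\}$. Then*
$$\limsup_{n\to\infty}\sup_{F\in\mathscr F}R_n(\hat F_n,F;N)\le\frac{\kappa\,EN(B)}{(1-\varepsilon)^{1/2}}+\eta+\frac{6\eta+(M+2)\beta^{1/2}}{\varepsilon^{1/2}}.$$

PROOF. See Appendix 2.

THEOREM 2. *For every error seminorm $N$,*
$$\limsup_{n\to\infty}r_n(N)\le\sqrt2.$$
*If $N$ is Hilbertian, then $\limsup_nr_n(N)\le1$.*

PROOF. In Proposition 2 take first $\varepsilon$ small, then $M$ large and $\eta$ small, and finally $k$ large. □

REMARK 1. A diagonal argument gives a single sequence of estimators, with values in $\mathscr F$, for which the bound holds. With $2n$ observations it does asymptotically at least as well as $F_n$ does with $n$. No curvature condition is needed, and the right tail is included.

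REMARK 2. The IFR property was used only to place (4.1) in $\mathscr F$. The theorem therefore holds for any class of continuous distribution functions whose hazard functions form a convex set, such as the continuous IFRA or NBU distributions. With $\sum\lambda_\vartheta G_\vartheta$ in place of (4.1), it holds for any convex class of continuous distribution functions.

**5. Sharpness of the constant.** The obstruction is the following. An estimate of a sparse nonnegative vector can guard against missing a large coordinate by being positive at every doubtful coordinate. If the estimate must be nonnegative, it cannot then compensate elsewhere, and the sum of its coordinates is too large. For $v\in\mathbb R^d$ put
$$\ell_d(v)=\max\Big\{\max_i|v_i|,\ d^{-1/2}\Big|\sum_iv_i\Big|\Big\}.$$

LEMMA 3. *Fix $0<\alpha<1$ and let $a=2\alpha(\log d)^{1/2}$. Let $c$ range over the randomized estimators with values in $[0,\infty)^d$ based on $Y=\theta+\xi$. Then, as $d\to\infty$,*
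$$\inf_c\max_{\theta\in\{0,a\}^d}\Pr{}_\theta\{\ell_d(c-\theta)\ge a-1\}\to1.$$

PROOF. Let the $\theta_i$ be independent and equal to $a$ with probability $d^{-1/2}$. Put
$$S=\{i:\theta_i=a\},\qquad U=\{i:Y_i>a/2\},\qquad V=\{i:c_i>1\}.$$
Fix $s$ with $\frac12<s<1-\alpha^2/2$. The variable $\#U$ is binomial, with success probability at least $\Pr\{\xi_1>a/2\}=d^{-\alpha^2/2+o(1)}$. Hence, with probability tending to 1, $\#U\ge d^s$ and $\#S\le2d^{1/2}$.

If in addition $\ell_d(c-\theta)<a-1$, then $S\subset V$. Moreover, since all $c_i\ge0$,
$$\#V\le\sum_ic_i\le a\,\#S+ad^{1/2}\le3ad^{1/2}.$$
Given $Y$ and the randomization, the $\theta_i$ are independent. For $i\in U$ the likelihood ratio favors $a$, so $i\in S$ with conditional probability at least $d^{-1/2}$. On the event $\{\#U\ge d^s,\ \#V\le3ad^{1/2}\}$, the conditional probability that $S\subset V$ is therefore at most
$$\exp\{-d^{-1/2}(d^s-3ad^{1/2})\}.$$
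This tends to 0 and does not depend on $c$. □

We next find $d$ asymptotically independent statistics whose estimated values must be nonnegative under the IFR constraint. Divide $(1,2)$ into intervals $J_1,\dots,J_d$ of length $1/d$. Let $s_i=(\int_{J_i}e^{-t}dt)^{-1/2}$. Let $\psi_i$ equal $-s_i$ on the left half of $J_i$, $s_i$ on the right half, and 0 elsewhere. The $\psi_i$ are orthonormal in $L^2(e^{-t}dt)$.

The tent function $\tau_i(t)=-\int_0^t\psi_i\big/\int\psi_i^2$ is nonnegative and vanishes off $J_i$. It satisfies $-\int\tau_i'\psi_i=1$ and
$$\int\tau_i'^2e^t\,dt=d^2\int_{J_i}e^t\,dt\int_{J_i}e^{-t}\,dt\le e^{1/d}.$$
Smoothing and rescaling it, we obtain a smooth $\phi_i\ge0$, compactly supported in the interior of $J_i$, with
$$-\int\phi_i'\psi_i\,dt=1,\qquad\int\phi_i'^2e^t\,dt\le e^{2/d}. \tag{5.1}$$
Define
$$D_ix=\int\phi_i''(t)\,e^t\,x(1-e^{-t})\,dt,\qquad Dx=(D_1x,\dots,D_dx),$$
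and
$$N_d(x)=\max\{\|x\|,\ \ell_d(Dx)\}.$$
Here and in Section 6 the supremum $\|x\|$ may be taken over the rationals, so that $N_d$ is an error seminorm. On right-continuous functions it is a norm equivalent to the supremum norm.

The process $e^tB(1-e^{-t})$ is a Brownian motion $W$ evaluated at time $e^t-1$. Thus the variables $D_iB=-\int\phi_i'(t)\,dW(e^t-1)$ are independent, centered and normal, with variances at most $e^{2/d}$. Since $E\|B\|\le1$, the usual bound for a maximum of normal variables gives
$$EN_d(B)\le1+e^{1/d}\{2\log(2d+2)\}^{1/2}. \tag{5.2}$$

PROPOSITION 3. *For each finite $\Theta\subset[0,\infty)^d$ there are distributions $F_{n,\theta}\in\mathscr F$, $\theta\in\Theta$, with the following property. Let $\hat F_n$ be IFR estimators, defined for infinitely many $n$, whose Kolmogorov risks at the $F_{n,\theta}$ are bounded. Then there are a subsequence and a randomized estimator $c$ with values in $[0,\infty)^d$, based on $\theta+\xi$, such that for every $\theta\in\Theta$*
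$$D\big(n^{1/2}(\hat F_n-F_{n,\theta})\circ F_{n,\theta}^{-1}\big)\to c-\theta\qquad\text{in distribution under }F_{n,\theta}.$$

PROOF. See Appendix 3.

THEOREM 3. *As $d\to\infty$, $\liminf_nr_n(N_d)\to\sqrt2$. Consequently, with $N$ ranging over all error seminorms,*
$$\sup_N\liminf_{n\to\infty}r_n(N)=\sup_N\limsup_{n\to\infty}r_n(N)=\sqrt2.$$

PROOF. By Theorem 2 only the lower bound is needed. Fix $d$. Choose a subsequence of sample sizes and IFR estimators whose maximum risks converge to $EN_d(B)\liminf_nr_n(N_d)$, which is finite. Since $N_d\ge\|\cdot\|$, Proposition 3 applies with $\Theta=\{0,a\}^d$, where $a$ is as in Lemma 3. Fatou's lemma and Lemma 3 give
$$EN_d(B)\liminf_nr_n(N_d)\ge\max_{\theta\in\Theta}E_\theta\,\ell_d(c-\theta)\ge\{2\alpha-o(1)\}(\log d)^{1/2}$$
as $d\to\infty$. Divide by the bound (5.2), let $d\to\infty$, and then let $\alpha\to1$. □

REMARK. The $F_{n,\theta}$ lie within $O(n^{-1/2})$ of the standard exponential law $F_0$. The proof of Proposition 3 also applies with $F_0^{-1}$ in place of $F_{n,\theta}^{-1}$. Thus the gap is present, locally at $F_0$, for a loss which does not depend on $F$.

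**6. Dependence of the estimator on the loss.** For $\sigma\in\{-1,1\}^d$ define
$$N_{d,\sigma}(x)=\max\Big\{\|x\|,\ d^{-1/2}\Big|\sum_i\sigma_iD_ix\Big|\Big\}.$$
Then $EN_{d,\sigma}(B)\le1+e^{1/d}<4$. By Theorem 2, each of these norms admits IFR estimators with limiting maximum risk less than 6.

THEOREM 4. *For every sequence $\hat F_n$ of IFR estimators and every $d$, there is a $\sigma\in\{-1,1\}^d$ such that*
$$\limsup_{n\to\infty}\sup_{F\in\mathscr F}R_n(\hat F_n,F;N_{d,\sigma})\ge d^{1/2}/30.$$
*Hence the ratio of $\limsup_n\sup_FR_n(\hat F_n,F;N)$ to $EN(B)$ is unbounded as $N$ ranges over the error seminorms.*

PROOF. Let $C$ be the largest of these $2^d$ upper limits. We may assume $C<\infty$. Proposition 3 with $\Theta=\{0,1,2\}^d$ and Fatou's lemma give an estimator $c\ge0$ with
$$E_\theta\Big|\sum_i\sigma_i(c_i-\theta_i)\Big|\le Cd^{1/2}\qquad\text{for all }\sigma\text{ and all }\theta\in\Theta.$$
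The sign vectors span $\mathbb R^d$, so each $c_i$ is integrable. Choosing $\sigma_i$ to be the sign of the bias of $c_i$, we get
$$\sum_i|E_\theta c_i-\theta_i|\le Cd^{1/2},\qquad\theta\in\Theta. \tag{6.1}$$

Fix $i$ and the other coordinates of $\theta$, and let $m_t$ be the mean of $c_i$ when $\theta_i=t$. The standard normal density satisfies $\varphi(y-1)^2=e\,\varphi(y)\varphi(y-2)$. Since $c_i\ge0$, the Cauchy–Schwarz inequality gives $m_1^2\le e\,m_0m_2$. If $|m_t-t|\le0.1$ for $t=0,1,2$, this would imply $0.81\le0.21e$, which is false. Hence the average of $|E_\theta c_i-\theta_i|$ over $\Theta$ is at least $1/30$. Averaging (6.1) gives $d/30\le Cd^{1/2}$. □

**7. Summary.** The following statements concern the limiting maximum risk over all continuous IFR distributions, under the losses of Definition 2.

1. For a given Hilbertian seminorm, such as the Cramér–von Mises distance, an IFR estimator can do as well as $F_n$.
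2. For any given seminorm, an IFR estimator can come within the factor $\sqrt2$ of $F_n$.
3. The factor $\sqrt2$ is approached along the norms $N_d$. For large $d$, no IFR estimator is asymptotically minimax for $N_d$, since $F_n$ is strictly better.
4. No sequence of IFR estimators is within a fixed factor of $F_n$ for all the seminorms. This applies in particular to the convex minorant estimator and to the maximum likelihood estimator.

We have not determined the exact ratio for the Kolmogorov distance, for which Theorem 2 improves the factor 2 of the triangle inequality to $\sqrt2$. Also, Theorem 1 is proved by a minimax argument, and we do not give an efficient way to compute the estimator.

## APPENDIX 1

**Proof of Proposition 1.** Let $\nu$ be the prior and $s^2=1-\rho^2$. The density of $Y$ with respect to $\gamma$ is
$$p(y)=\int\exp\{\theta\cdot y-|\theta|^2/2\}\,d\nu(\theta).$$
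Define $Pf(y)=Ef(\rho y+s\xi)$. The kernel $P$ is symmetric with respect to $\gamma$.

For a nonempty compact convex set $C$, let $\mathscr U(C)$ be the class of functions $u$ such that
$$u(y+v)-u(y)\le\max_{z\in C}z\cdot v\qquad\text{for all }y,v.$$
These functions are Lipschitz. A differentiable $u$ belongs to $\mathscr U(C)$ if and only if $\nabla u$ takes values in $C$. Directly from the definition,
$$\log p\in\mathscr U(K),\qquad-\mathscr U(C)=\mathscr U(-C),\qquad\mathscr U(C)+\mathscr U(C')\subset\mathscr U(C+C').$$
Also the operator $Qu=\log Pe^u$ maps $\mathscr U(C)$ into the smooth members of $\mathscr U(\rho C)$. It follows that
$$\Phi u=\log p-Q(-Qu)$$
maps $\mathscr U(s^{-2}K)$ into $\mathscr U(K+\rho^2s^{-2}K)$. Since $K$ is convex and $1+\rho^2s^{-2}=s^{-2}$, this last class is $\mathscr U(s^{-2}K)$.

The set $\{u\in\mathscr U(s^{-2}K):u(0)=0\}$ is nonempty and convex, and is compact for locally uniform convergence by the Arzelà–Ascoli theorem. The map $u\mapsto\Phi u-(\Phi u)(0)$ is continuous on it, by dominated convergence. By the Schauder–Tychonoff theorem this map has a fixed point $u$.

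Put $f=e^u$ and $g=1/Pf$. Then $fPg$ is a constant multiple of $p$. The constant is 1, since $\int fPg\,d\gamma=\int gPf\,d\gamma=1$. Thus
$$fPg=p,\qquad gPf=1,\qquad\nabla\log g\in-\rho s^{-2}K. \tag{A1.1}$$

Let $\varphi_s$ be the density of $s\xi$. Given $Y=y$, let $V$ have density $g(v)\varphi_s(v-\rho y)/Pg(y)$. By (A1.1), the joint density of $(Y,V)$ is $f(y)g(v)\varphi_1(y)\varphi_s(v-\rho y)$. The product of the last two factors is symmetric in $y$ and $v$. So $V$ has density $g\,(Pf)\,\varphi_1=\varphi_1$, that is, $V\sim\gamma$. Define
$$T(y)=\rho^{-1}E[V\mid Y=y].$$
Property (3) is Jensen's inequality. Integration by parts and (A1.1) give
$$E[V-\rho y\mid Y=y]=s^2E[\nabla\log g(V)\mid Y=y]\in-\rho K,$$
which is (1).

The conditional laws of $V$ form an exponential family with natural parameter $\rho y/s^2$. Hence $T$ is smooth and
$$T'(y)=s^{-2}\operatorname{Cov}(V\mid Y=y).$$
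Since $\log g$ is Lipschitz, the conditional density of $V-\rho y$ at $z$ is at most $Ae^{A|z|}\varphi_s(z)$, with $A$ independent of $y$. The covariance is therefore bounded, and (2) follows. □

## APPENDIX 2

**Proof of Proposition 2.** Let $\alpha_m$ and $\tilde\alpha$ be the uniform empirical processes of the $F(X_i)$ in the two parts of the sample, and put $u_j=F(x_j)$. The joint law of these objects does not depend on $F$, and all error terms below are uniform in $F$. Let $A$ be the event that
$$\|\alpha_m\|<M,\qquad\omega_{\alpha_m}(3/k)<\eta,\qquad\max_j|u_j-j/k|\le1/k.$$
Since $u_j\to j/k$ in probability, (2.1) and Donsker's theorem give $\limsup\Pr(A^c)\le\beta$.

(i) *The complement of $A$.* If $\mathscr K$ is nonempty, then $\hat F_n$ lies pointwise between the least and the greatest of the $G_\vartheta$, so $m^{1/2}\|\hat F_n-F_m\|\le M$. If $\mathscr K$ is empty, the same quantity is at most $\|\alpha_m\|+1$. In both cases
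$$m^{1/2}\|\hat F_n-F\|\le M+2\|\alpha_m\|.$$
By (2.1) and the Cauchy–Schwarz inequality, $A^c$ contributes at most $\varepsilon^{-1/2}(M+2)\Pr(A^c)^{1/2}$ to the risk.

For the rest of the proof we work on $A$. There $u_j-u_{j-1}\le3/k$, so $F$ satisfies both strict inequalities in the definition of $\mathscr K$. Hence $F$ is a uniform limit of members of $\mathscr K$. In particular $\mathscr K$ is nonempty, and a lattice point $\vartheta_0$ nearest to $\theta=n^{1/2}[F]$ belongs to $\Theta$.

(ii) *Comparison with the mixture.* Put $\bar F=\sum\lambda_\vartheta G_\vartheta$. The numbers $1-\bar F(x)$ and $1-\hat F_n(x)$ are the weighted arithmetic and geometric means of the $1-G_\vartheta(x)$.

For $x\ge x_{k-1}$, each $G_\vartheta(x)$ is within $\eta m^{-1/2}$ of $F_m(x)$, because $G_\vartheta-F_m$ vanishes at infinity. So the two means differ by at most $2\eta m^{-1/2}$.

For $x<x_{k-1}$ we have $1-F_m(x)\ge1/k$. For large $n$, the numbers $1-G_\vartheta(x)$ then lie in a subinterval of $[1/(2k),1]$ of length at most $2Mm^{-1/2}$. Expanding the logarithm to second order about the arithmetic mean shows that the two means differ by at most $8k^2M^2/m$. Thus, for large $n$,
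$$n^{1/2}\|\hat F_n-\bar F\|\le2\eta\varepsilon^{-1/2}. \tag{A2.1}$$

(iii) *Reduction to the grid.* Almost surely $F^{-1}(u_j)=x_j$ for $1\le j<k$. If $(j-1)/k\le u\le j/k$, then $x_{j-2}\le F^{-1}(u)\le x_{j+1}$, with the indices truncated at 0 and $k$. Hence, for any $\Delta$ vanishing at $\pm\infty$,
$$\|\Delta\circ F^{-1}-\Pi[\Delta]\|\le2w(\Delta).$$
Take $\Delta=n^{1/2}(\bar F-F)$. Then $w(\Delta)\le2\eta\varepsilon^{-1/2}$, and each coordinate of $[\Delta]$ is within $1/n$ of the corresponding coordinate of $c(Y)-\theta$. Together with (A2.1), this gives
$$N\big(n^{1/2}(\hat F_n-F)\circ F^{-1}\big)\le L\big(c(Y)-\theta\big)+6\eta\varepsilon^{-1/2}+n^{-1}. \tag{A2.2}$$

(iv) *Normal approximation.* We have $Y-\theta=\{n/(n-m)\}^{1/2}(\tilde\alpha(u_j))_j$. Let $\zeta_n$ be the same vector with $j/k$ in place of $u_j$. Since $\tilde\alpha$ is independent of the $u_j$,
$$E\{\tilde\alpha(u_j)-\tilde\alpha(j/k)\}^2\le E|u_j-j/k|\to0.$$
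The vector $\zeta_n$ is independent of the first $m$ observations, has bounded second moments, and converges in distribution to $Z$. On an enlarged probability space we may therefore choose a copy $Z_n$ of $Z$, independent of the first $m$ observations, with $E|Y-\theta-Z_n|\to0$.

The Lipschitz constant in Lemma 2 does not depend on $K$. Hence, for a constant $C$ independent of $n$, $F$ and the data,
$$L\big(c(Y)-\theta\big)\le L\big(c(\vartheta_0+Z_n)-\vartheta_0\big)+C\big(|Y-\theta-Z_n|+n^{-1}\big).$$
Conditioning on the first $m$ observations and using Lemma 2, we obtain
$$E\big[1_A\,L(c(Y)-\theta)\big]\le\kappa EL(Z)+\eta+o(1). \tag{A2.3}$$
Finally, the polygonal interpolant of $B$ is its conditional expectation given the values $B(j/k)$. Jensen's inequality gives $EL(Z)\le(1-\varepsilon)^{-1/2}EN(B)$. The proposition follows from (i), (A2.2) and (A2.3). □

## APPENDIX 3

**Proof of Proposition 3.** Let $a$ be the largest coordinate of any point of $\Theta$. Let $b(t)$ be the step function which vanishes for $t<1$ and jumps by $2a\max_is_i$ at each of the points $1+i/d$, $0\le i\le d$. For $\theta\in[0,a]^d$ the function
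$$q_\theta=b+\sum_i\theta_i\psi_i$$
is bounded, nonnegative and nondecreasing, apart from its values at finitely many points. Let $F_{n,\theta}$ have failure rate $1+n^{-1/2}q_\theta$ on $[0,\infty)$. Then $F_{n,\theta}\in\mathscr F$. Since $b$ is constant on $J_i$, (5.1) gives
$$n^{1/2}\int\phi_i''H_{F_{n,\theta}}\,dt=-\int\phi_i'q_\theta\,dt=\theta_i. \tag{A3.1}$$

For bounded $q$ write $q^*(x)=q(x)-\int_0^xq$. Under the standard exponential law, $Eq^*(X)=0$ and $Eq_1^*(X)q_2^*(X)=\int q_1q_2e^{-t}dt$. The log likelihood ratio of $F_{n,\theta}$ to that law is
$$n^{-1/2}\sum_{l=1}^nq_\theta^*(X_l)-\tfrac12\int q_\theta^2e^{-t}\,dt+o_P(1).$$
The $\psi_i$ are orthonormal. So, by contiguity and Le Cam's third lemma, the log likelihood ratio of $F_{n,\theta}$ to $F_{n,0}$ is $\theta\cdot V_n-|\theta|^2/2+o_P(1)$, where $V_n$ is asymptotically standard normal under $F_{n,0}$. The experiments therefore converge to the one in which $\theta+\xi$ is observed.

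Define
$$c_{n,i}=n^{1/2}\int\phi_i''H_{\hat F_n}\,dt$$
if $\hat F_n(2)<1$, and $c_{n,i}=0$ otherwise. Since $H_{\hat F_n}$ is convex and $\phi_i\ge0$, we have $c_{n,i}\ge0$.

Fix $\theta\in\Theta$. Write $F=F_{n,\theta}$, let $f$ be its density, and put $\Delta_n=n^{1/2}(\hat F_n-F)$. By hypothesis $\|\Delta_n\|=O_P(1)$. Hence, uniformly on $[1,2]$,
$$n^{1/2}(H_{\hat F_n}-H_F)(t)=e^t\Delta_n(t)+o_P(1),$$
and by (A3.1),
$$c_{n,i}-\theta_i=\int\phi_i''(t)e^t\Delta_n(t)\,dt+o_P(1). \tag{A3.2}$$

On the other hand, $D_ix=\int_0^1g_i(u)x(u)\,du$, where $g_i(1-e^{-t})=e^{2t}\phi_i''(t)$. The function $g_i$ is bounded and continuous. Thus
$$D_i(\Delta_n\circ F^{-1})=\int g_i(F(t))f(t)\Delta_n(t)\,dt,$$
and $g_i(F)f\to e^t\phi_i''$ in $L^1(dt)$. Comparison with (A3.2) gives
$$D(\Delta_n\circ F^{-1})=c_n-\theta+o_P(1).$$

In particular, the statistics $c_n$ are tight under each $\theta\in\Theta$. Pass to a subsequence along which they converge in distribution under all of these. We now use the asymptotic representation theorem [van der Vaart (1998), Theorem 9.3]. It states that if experiments converge to a dominated experiment, and statistics converge in distribution under every parameter, then the limit laws are those of one randomized statistic in the limit experiment. That statistic is the required $c$. It lies in $[0,\infty)^d$ almost surely, because every $c_n$ does. □
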